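\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtcolorbox{boxbox}{colback=white,boxrule=1pt,sharp corners}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\lit}{\mathsf{lit}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\gw}{\mathsf{gw}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathsf{OPT}^{\gamma}_{\mathsf{margin}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
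\DeclareMathOperator{\tr}{tr}

\title{Beyond the Ambient Dimension:\\ VC-Based Regret Bounds for Halfspaces in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In any norm on $\R^d$, halfspaces can be learned online with regret $\sqrt{Td\log(1/\gamma)}$ against the $\gamma$-margin loss. This bound pays for the whole dimension even when a few i.i.d.\ examples would suffice. We show that, up to factors polylogarithmic in $d\log(1/\gamma)$, the quantity $d\log(1/\gamma)$ can always be replaced by
\[
v\log(1/\gamma)+v^{1/3}d^{2/3},
\]
where $v\le d$ is the VC dimension at margin $\gamma/2$. Nothing is assumed about the norm or about other margins. The same quantity bounds the number of mistakes on separable sequences and the sample complexity of pure private learning. We also prove a lower bound of $v\log(1/\gamma)+\sqrt{vd}$. Thus the first term is optimal, and the optimal exponent of $d$, which we do not determine, lies between $1/2$ and $2/3$. For a dimension-free version in terms of Gaussian widths, the exponents $1/3$ and $2/3$ are exact.
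\end{abstract}

\noindent\textbf{Keywords:} online learning, margin, halfspaces, VC dimension, Littlestone dimension, normed spaces, differential privacy

\section{Introduction}

The cost of learning from i.i.d.\ data is measured by the VC dimension, and the cost of learning against an adversary by the Littlestone dimension \citep{L88,BPS09}. The second can be infinite when the first equals one. \citet{MSZ25} showed that much of this gap disappears if the comparator is charged for every example that it classifies with a small margin. Their goal was regret controlled by the VC dimension and logarithmic in the inverse margin $1/\gamma$. They reached it at the price of a factor equal to the metric entropy of the domain, and proved that general classes must pay this price.

The basic example of a margin is that of a halfspace, with instances bounded in some norm on $\R^d$ and weights bounded in the dual norm. Two kinds of guarantee are available here.
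\begin{itemize}
\item \emph{Bounds for special norms.} The Perceptron \citep{N62}, Winnow \citep{L88} and the $p$-norm algorithms \citep{GLS01} have mistake bounds that depend at most logarithmically on $d$. Each relies on a smoothness property of its norm.
\item \emph{A bound for all norms.} By discretizing the weights, \citet[Main Result IV]{MSZ25} obtain regret $\sqrt{Td\log(1+2/\gamma)}$ on any subset of any unit ball. This extends the Euclidean mistake bound of \citet{GNT04}.
\end{itemize}
The $d$ in the second bound is the VC dimension of halfspaces \emph{without} a margin. With a margin, the VC dimension can be far smaller, and this is the usual reason for working with margins in high dimension. It is this smaller number that determines the sample complexity \citep{AHHM21,ACSZ23,ALMW26}. A scale-sensitive dimension does appear in Main Result III of \citet{MSZ25}, but there it is multiplied by the entropy of the domain, which can itself be of order $d$. So neither of their bounds falls below $d$ in general, however easy the statistical problem is.

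\begin{boxbox}
Suppose that halfspaces have small VC dimension at one given margin. Does it follow, in every norm, that they can be learned online at a cost polynomially smaller than $d$ and still logarithmic in $1/\gamma$?
\end{boxbox}

We prove that it does.

\paragraph{Notation and Preliminaries.}
Fix a norm $\|\cdot\|$ on $\R^d$, a nonempty domain $\X\subseteq\{x:\|x\|\le B\}$ and a margin $0<\gamma\le B$. Let $\W$ be the unit ball of the dual norm. For a sequence $(x_t,y_t)_{t=1}^T$ in $\X\times\{\pm1\}$, the benchmark is
\[
\OPT=\min_{w\in\W}\sum_{t=1}^T\ind[y_t\ip{w,x_t}\le\gamma].
\]
Minimizing over the dual unit sphere gives the same value. The partial concept class $\HH_\gamma$ has one concept for each $w\in\W$. It assigns $y$ to $x$ if $y\ip{w,x}>\gamma$, and is undefined if $|\ip{w,x}|\le\gamma$. Its VC and Littlestone dimensions are $\vc(\HH_\gamma)$ and $\lit(\HH_\gamma)$.

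A set $F\subseteq\R^d$ \emph{$\theta$-shatters} $x_1,\dots,x_n$ with witnesses $r_1,\dots,r_n$ if, for each $y\in\{\pm1\}^n$, some $w_y\in F$ satisfies $y_i(\ip{w_y,x_i}-r_i)>\theta$ for all $i$. The largest such $n$ with points in $\X$ is $\fat_\theta(F,\X)$. The vectors $(w_y-w_{-y})/2$ shatter the same points with zero witnesses. Hence $\fat_\theta(F,\X)\le d$ and $\fat_\theta(\W,\X)=\vc(\HH_\theta)$.

We write $g$ for a standard Gaussian vector and $\gw(S)=\E\sup_{s\in S}\ip{s,g}$ for Gaussian width. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $O$, $\Omega$, $c$ and $C$ refer to absolute constants.

\section{Our Contributions}

Let $v\ge1$ be an integer with $\vc(\HH_{\gamma/2})\le v$, and put
\begin{equation}\label{eq:D}
D=v\log\frac{2B}{\gamma}+v^{1/3}d^{2/3}\log^{4/3}(2d),
\qquad
\Lambda=d\log\Big(1+\frac{8B}{\gamma}\Big).
\end{equation}
In this notation the bound of \citet{MSZ25} is of order $\sqrt{T\Lambda}$.

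\subsection*{Main Result I: A VC-Based Bound in Every Norm.}

\begin{boxbox}
\centerline{\textbf{Main Result I (Theorem~\ref{thm:main})}}
For every norm and every bounded domain, $\lit(\HH_\gamma)\lesssim D$. On every sequence, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\E\,\ind[\hat y_t\ne y_t]-\OPT\lesssim\sqrt{T\,D\log\Lambda}.
\]
\end{boxbox}

One may always take $v\le d$, so this is never worse than the earlier bound by more than logarithmic factors. Suppose that $\log(2B/\gamma)=d^{o(1)}$. Then it is polynomially better whenever $v$ is polynomially smaller than $d$. For $v=d^{o(1)}$, the number of mistakes falls from about $d$ to $d^{2/3+o(1)}$. Conversely, an adversary can force $d^{1-o(1)}$ mistakes only if PAC learning at half the margin already needs $d^{1-o(1)}$ examples.

The result extends to any class of functions that spans a space of dimension $d$. There it bounds the sequential fat-shattering dimension in terms of the ordinary one (Corollary~\ref{cor:sfat}).

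\subsection*{Main Result II: A Power of the Dimension Is Necessary.}

The classical norms might suggest a bound of $v$ times a power of $\log(d/\gamma)$. No such bound holds.

\begin{boxbox}
\centerline{\textbf{Main Result II (Theorem~\ref{thm:lower})}}
For all $C\le v\le d$ and $0<\gamma\le1/8$, there are a norm on $\R^d$ and a domain in its unit ball with
\[
\vc(\HH_{\gamma/2})\le v
\qquad\text{and}\qquad
\lit(\HH_\gamma)\gtrsim v\log(1/\gamma)+\sqrt{vd}.
\]
\end{boxbox}

The two bounds on $\lit(\HH_\gamma)$ match up to constants once $\log(1/\gamma)\ge(d/v)^{2/3}\log^{4/3}(2d)$. For larger margins a gap remains between $\sqrt{vd}$ and $v^{1/3}d^{2/3}$.

\subsection*{Main Result III: A Dimension-Free Bound with Exact Exponents.}

Novikoff's bound is the square of the product of the Euclidean radii of $\X$ and $\W$, measured in units of $\gamma$. Replacing the radii by Gaussian widths gives the parameter $\gw(\X)\gw(\W)/\gamma$. For this parameter we find the exact exponent.

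\begin{boxbox}
\centerline{\textbf{Main Result III (Theorems~\ref{thm:main} and~\ref{thm:lower})}}
If $\gw(\X)\gw(\W)/\gamma\le\Delta$, then in every dimension
\[
\lit(\HH_\gamma)\lesssim v\log(2B/\gamma)+v^{1/3}\Delta^{2/3}.
\]
The second term is attained, up to a constant, for all $v\ge C$ and $\Delta\ge v\log^{3/2}v$.
\end{boxbox}

\subsection*{Main Result IV: Private Learning.}

\begin{boxbox}
\centerline{\textbf{Main Result IV (Theorem~\ref{thm:private})}}
In every norm, a purely $\varepsilon$-differentially private learner attains expected error within $\xi$ of the best $\gamma$-margin risk from
$O\big(D\log(1/\xi)/(\xi\min\{\xi,\varepsilon\})\big)$ examples.
\end{boxbox}

\section{Discussion and Related Work}

\paragraph{Geometry of Normed Spaces.}
When $\X$ is the whole unit ball, $\vc(\HH_\gamma)$ is the dimension of the largest copy of $\ell_1$ in the space at a given distortion \citep{G01,ALMW26}. Online linear learning is governed instead by martingale type \citep{SST11}. The nonreflexive space of type 2 constructed by \citet{J78} shows that the two can differ in infinite dimension. The closest positive result we know in finite dimension is that of \citet{MW78}: a space without large copies of $\ell_1$ is at distance $o(\sqrt d)$ from Euclidean space. With the Perceptron, this gives $o(d)$ mistakes for fixed $v$ and $\gamma$. Main Result I gives a fixed power saving. It also allows $v$ to grow, allows any domain, and is logarithmic in $1/\gamma$.

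Our choice of coordinates adapts the $\ell$-position of \citet{Lew79} and \citet{FT79}, and uses Pisier's $K$-convexity estimate \citep{P89}. Applying that position to the whole unit ball would cost a power of $B/\gamma$. We apply it to a polytope with few vertices, chosen so that the position also controls the rest of the domain (Lemma~\ref{lem:skeleton}).

\paragraph{Randomized Covers and Communication.}
The learner is built from a randomized cover. This is a relative-entropy form of the probabilistic representations of \citet{BNS13}, and is closely related to one-way communication \citep{KNR99}. For symmetric norms, \citet{ABF23} bound the one-way cost of estimating an inner product in terms of the largest embedded cube, with only polylogarithmic dependence on $d$. Our setting has no symmetry.

Several components of the cover are known. Gaussian posteriors for margins come from \citet{LS02}. Trading the size of a net against the cost of a Euclidean sketch appears in \citet{KL18}, following \citet{R99}. Lemma~\ref{lem:count} is a variant of the entropy estimates of \citet{MV03} and \citet{RV06}, proved here in the form we need. See \citet{AMMSW26} for the sharp asymptotics of that entropy for a fixed class.

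\paragraph{Partial Concept Classes and Privacy.}
\citet{MSZ25} suggested obtaining private learners from bounds on the Littlestone dimension of partial classes. That general implication has since been refuted \citep{Sep26}, so we use the cover directly. Dimension-free private learners are known for the Euclidean norm \citep{NUZ20}. For a general norm, the exponential mechanism on a net of $\W$ has $\Lambda$ in place of our $D$.

\paragraph{Computational Efficiency and the Remaining Gap.}
Our learners know $\X$ and use nets of superpolynomial size. We make no claim of efficiency. We also leave open whether $v^{1/3}d^{2/3}$ can be lowered to $\sqrt{vd}$. By Main Result III, such an improvement would have to use more about finite dimension than a bound on Gaussian widths.

\section{Competing with an Optimal Halfspace in an Arbitrary Norm}

\begin{thm}\label{thm:main}
Let $v\ge1$ be an integer with $\vc(\HH_{\gamma/2})\le v$, and let $D$ and $\Lambda$ be as in \eqref{eq:D}.
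\begin{enumerate}
\item[(a)] Some deterministic learner makes $O(D)$ mistakes on every sequence with $\OPT=0$. In particular, $\lit(\HH_\gamma)\lesssim D$.
\item[(b)] If $\gw(\X)\gw(\W)/\gamma\le\Delta$, then (a) also holds with $v\log(2B/\gamma)+v^{1/3}\Delta^{2/3}$ in place of $D$.
\item[(c)] On every sequence of length $T$, the expected number of mistakes of Algorithm~\ref{alg:main} is at most $\OPT+O(\sqrt{TD\log\Lambda})$.
\end{enumerate}
\end{thm}

All three parts use the following object.

\begin{defn}
A \emph{randomized cover} with margin $\theta$ and cost $K$ consists of classifiers $c_\omega:\X\to\{\pm1\}$, jointly measurable in $(\omega,x)$, a distribution $P$ of the seed $\omega$, and a distribution $Q_w$ of the seed for each $w\in\W$. We require $\KL(Q_w\|P)\le K$ and
\[
Q_w\{c_\omega(x)\ne y\}\le\tfrac14
\qquad\text{whenever } x\in\X \text{ and } y\ip{w,x}>\theta .
\]
\end{defn}

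The next theorem is the core of the paper and is proved in Section~\ref{sec:cover}. It does not need $\W$ to be convex.

\begin{thm}\label{thm:cover}
Let $\X,\W\subseteq\R^d$ be nonempty bounded sets with $|\ip{w,x}|\le B$ on $\W\times\X$. Let $0<\alpha\le B$, and let $v\ge1$ be an integer with $\fat_{2\alpha}(\W,\X)\le v$. There is a randomized cover with margin $3\alpha$ and cost
\[
K\lesssim v\log\frac{2B}{\alpha}+v^{1/3}\min\Big\{d\log^2(2d),\ \frac{\gw(\X)\gw(\W)}{\alpha}\Big\}^{2/3}.
\]
\end{thm}

\begin{rem}
The deterministic covers of \citet{MSZ25} cannot achieve this. Take the Euclidean unit ball and $\gamma=1/4$, so that $\vc(\HH_{\gamma/2})=O(1)$. Unit vectors with $\|w-w'\|_2>1/2$ give opposite labels to $(w-w')/\|w-w'\|_2$, both with margin above $\gamma$. There are $e^{\Omega(d)}$ pairwise separated vectors of this kind, and each needs its own classifier.
\end{rem}

For odd $m$ and $\bar\omega=(\omega_1,\dots,\omega_m)$, let $c_{\bar\omega}$ be the majority vote of the $c_{\omega_i}$. Additivity of relative entropy and Hoeffding's inequality give
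\begin{equation}\label{eq:amp}
\KL(Q_w^m\|P^m)\le mK,
\qquad
Q_w^m\{c_{\bar\omega}(x)\ne y\}\le e^{-m/8}\quad\text{if } y\ip{w,x}>\theta .
\end{equation}

\begin{algorithm}[ht]
\caption{}\label{alg:main}
\DontPrintSemicolon
\KwIn{Domain $\X$, dual ball $\W$, margin $\gamma$, horizon $T$.}
Apply Theorem~\ref{thm:cover} with $\alpha=\gamma/4$ to get a cover with margin $3\gamma/4$ and cost $1\le K\lesssim D$.\;
Let $m$ be the least odd integer with $m\ge8\log\Lambda$. Set $P_1=P^m$, $\eta=\sqrt{8mK/T}$ and $\beta=\Lambda/\sqrt T$.\;
Let $\widetilde\W\subseteq\W$ be a $\gamma/(4B)$-net in the dual norm with $\log|\widetilde\W|\le\Lambda$. For $u\in\widetilde\W$, let $c_{\bar\omega,u}(x)$ be $\sign\ip{u,x}$ if $|\ip{u,x}|>3\gamma/4$, and $c_{\bar\omega}(x)$ otherwise.\;
\For{$t=1,\dots,T$}{
Receive $x_t$ and draw $\bar\omega\sim P_t$.\;
If $T<4\Lambda^2$, predict $c_{\bar\omega}(x_t)$. Otherwise draw $u\in\widetilde\W$ with probability proportional to $\prod_{s<t}(1+\beta G_s(\bar\omega,u))$ and predict $c_{\bar\omega,u}(x_t)$.\;
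Receive $y_t$. For all $\bar\omega$ and $u$, set $G_t(\bar\omega,u)=\ind[c_{\bar\omega}(x_t)\ne y_t]-\ind[c_{\bar\omega,u}(x_t)\ne y_t]$.\;
Let $\ell_t(\bar\omega)$ be the probability, given $\bar\omega$, that the prediction differs from $y_t$. Set $dP_{t+1}\propto e^{-\eta\ell_t}\,dP_t$.\;
}
\end{algorithm}

\paragraph{High-Level Strategy.}
The cost of a randomized cover plays the role of the logarithm of the number of experts. On separable sequences its error of $1/4$ is harmless, because we update only after mistakes. On general sequences we first lower the error to $1/\Lambda$ by majority votes. A deterministic net then corrects the remaining errors. That net has entropy $\Lambda$, but its corrections are rare, so a second-order update can find the right one cheaply.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the cover of Theorem~\ref{thm:cover} with $\alpha=\gamma/4$, and let $K$ be its cost.

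\emph{Parts (a) and (b).} We run Weighted Majority \citep{LW94}. Keep a measure $\mu$ on seeds, initially $P$, and predict the label with the larger $\mu$-mass. After each mistake, halve $\mu$ on the seeds that were wrong. After $M$ mistakes the total mass is at most $(3/4)^M$.

This mass equals $\E_P2^{-N(\omega)}$, where $N(\omega)$ counts the errors of $c_\omega$ on those $M$ rounds. If $w$ has zero margin loss, then $\E_{Q_w}N\le M/4$. Lemma~\ref{lem:gibbs} gives
\[
-K-\tfrac M4\log2\le\log\E_P2^{-N}\le-M\log\tfrac43 .
\]
Hence $M\le9K$, and the two bounds on $K$ give (a) and (b).

\emph{Part (c).} The net $\widetilde\W$ exists by the usual volume bound. Let $w$ attain $\OPT$, and take $u\in\widetilde\W$ with $|\ip{w-u,x}|\le\gamma/4$ on $\X$. If $y_t\ip{w,x_t}>\gamma$, then $y_t\ip{u,x_t}>3\gamma/4$. So for every $\bar\omega$, the classifier $c_{\bar\omega,u}$ makes at most $\OPT$ errors.

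Let $V(\bar\omega)=\sum_tG_t(\bar\omega,u)^2$ be the number of rounds on which $c_{\bar\omega}$ and $c_{\bar\omega,u}$ differ. They can differ only where $u$ has margin above $3\gamma/4$. By \eqref{eq:amp}, $\E_{Q_u^m}V\le T/\Lambda$. We claim that
\begin{equation}\label{eq:inner}
\E_{Q_u^m}\sum_{t=1}^T\ell_t\le\OPT+2\sqrt T .
\end{equation}
If $T<4\Lambda^2$, then $\sum_t\ell_t\le\OPT+V$ and $T/\Lambda\le2\sqrt T$, as required.

Otherwise $\beta\le1/2$, and we use the analysis of the Prod algorithm \citep{CMS07}. Fix $\bar\omega$. Let $\widehat G_t=\ind[c_{\bar\omega}(x_t)\ne y_t]-\ell_t(\bar\omega)$, which is the mean of $G_t(\bar\omega,\cdot)$ under the weights of round $t$. That round multiplies the total weight by $1+\beta\widehat G_t$. Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, comparing the final weight of $u$ with the final total weight gives
\[
\beta\sum_tG_t(\bar\omega,u)-\beta^2V(\bar\omega)\le\Lambda+\beta\sum_t\widehat G_t .
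\]
Thus $\sum_t\ell_t\le\OPT+\Lambda/\beta+\beta V$. Taking expectations proves \eqref{eq:inner}.

Finally, apply the second part of Lemma~\ref{lem:gibbs} with $Q=Q_u^m$. The expected number of mistakes is at most
\[
\OPT+2\sqrt T+\frac{mK}{\eta}+\frac{\eta T}{8}
=\OPT+2\sqrt T+\sqrt{mKT/2}.
\]
Since $\Lambda\ge\log9$, we have $m\lesssim\log\Lambda$, which proves (c).
\end{proof}

For a real-valued class $\mathcal F$, define $\fat_\theta(\mathcal F)$ as above, with $f(x)$ in place of $\ip{w,x}$. Let $\mathsf{sfat}_\theta(\mathcal F)$ be its sequential version \citep{RST15}. This is the largest depth of a complete binary tree, with nodes labeled by pairs $(x,r)$, such that along every path some $f\in\mathcal F$ satisfies $y(f(x)-r)>\theta$ at each node, where $y$ is the branch taken.

\begin{cor}\label{cor:sfat}
Let $\mathcal F$ be a class of $[-B,B]$-valued functions whose span has dimension $d$, and let $0<\gamma\le B$. If $\fat_{\gamma/2}(\mathcal F)\le v$ for an integer $v\ge1$, then $\mathsf{sfat}_\gamma(\mathcal F)\lesssim D$.
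\end{cor}

\begin{proof}
Consider the functions $(x,r)\mapsto f(x)-r$ with $|r|\le B$. They are bounded by $2B$ and can be written as inner products between two bounded sets in $\R^{d+1}$. Their fat-shattering dimension is that of $\mathcal F$, since a shattered set cannot contain two pairs with the same $x$. Theorem~\ref{thm:cover} and the proof of Theorem~\ref{thm:main}(a) give a deterministic learner with $O(D)$ mistakes at margin $\gamma$. A shattered tree forces as many mistakes as its depth.
\end{proof}

\section{Constructing a Randomized Cover}\label{sec:cover}

In this section $\X,\W,B,\alpha$ and $v$ are as in Theorem~\ref{thm:cover}.

\paragraph{High-Level Strategy.}
Choose a Euclidean structure. Take a net of $e^b$ instances at radius $\rho$ and a net of $e^a$ weights at radius $R$. Both nets are much too coarse to preserve margins. For net points $x_0$ near $x$ and $w_0$ near $w$, write
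\[
\ip{w,x}=\ip{w_0,x-x_0}+\ip{w,x_0}+\ip{w-w_0,x-x_0}.
\]
The first term involves few weights and costs $a$. The second involves few instances, so the VC dimension bounds its cost by about $vb$. The third is a Euclidean margin problem and costs $(R\rho/\alpha)^2$. If we can arrange $R\rho\approx\alpha d/\sqrt{ab}$, the total is
\[
a+vb+\frac{d^2}{ab},
\]
whose minimum is of order $v^{1/3}d^{2/3}$.

The difficulty is to get the factor $\alpha$, rather than $B$, in the bound on $R\rho$. For this we find a small set $Z\subseteq\X$ that determines a Euclidean structure suitable for all of $\X$. The VC dimension then lets us cut $\W$ into few pieces, on each of which the values on $Z$ vary by little more than $\alpha$.

We first turn the two nets into a cover.

\begin{lem}\label{lem:assemble}
Let $J$ be an invertible matrix, let $\rho,R>0$, and let $\X_0\subseteq\X$ and $\W_0\subseteq\W$ be finite. Suppose that each $x\in\X$ has some $x_0\in\X_0$ with $\|J^{-1}(x-x_0)\|_2\le\rho$, and each $w\in\W$ has some $w_0\in\W_0$ with $\|J^\top(w-w_0)\|_2\le R$. Then there is a randomized cover with margin $3\alpha$ and cost
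\[
\log|\W_0|+8v\log\frac{14|\X_0|B}{\alpha}+\frac{18R^2\rho^2}{\alpha^2}.
\]
\end{lem}

\begin{proof}
The substitution $(w,x)\mapsto(J^\top w,J^{-1}x)$ preserves inner products, so assume $J=I$. Let $\phi(x)\in\X_0$ and $\psi(w)\in\W_0$ be nearest points, with ties broken in a fixed order.

\emph{Values on the net.} Let $\Gamma=\alpha\mathbb Z\cap[-3B,3B]$ and $U=\X_0\times\Gamma$, so that $|U|\le7|\X_0|B/\alpha$. Define a partial concept $p_w$ on $U$ by setting $p_w(z,r)=y$ when $y(\ip{w,z}-r)>2\alpha$. A set shattered by these concepts cannot contain both $(z,r)$ and $(z,r')$ with $r<r'$, because the labels $(-1,+1)$ are impossible. So this partial class has VC dimension at most $v$.

Let $\mathcal G\subseteq\{\pm1\}^U$ consist of all outputs of the predictor of Lemma~\ref{lem:oig} on samples of size $8v$. Then $|\mathcal G|\le(2|U|)^{8v}$. For every $w$, and every distribution on the points where $p_w$ is defined, some member of $\mathcal G$ has error at most $1/8$. By the minimax theorem there is a distribution $\pi_w$ on $\mathcal G$ with
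\begin{equation}\label{eq:pi}
\pi_w\{h(z,r)\ne p_w(z,r)\}\le\tfrac18
\qquad\text{wherever } p_w(z,r)\text{ is defined}.
\end{equation}

\emph{The cover.} A seed is a triple $\omega=(w_0,u,h)\in\W_0\times\R^d\times\mathcal G$. Given $x$, let $r$ be the point of $\Gamma$ nearest to $-\ip{u,x-\phi(x)}$, with ties broken upward. Set
\[
c_\omega(x)=h(\phi(x),r).
\]
Put $\sigma=\alpha/(6\rho)$. Under $P$, the elements $w_0$ and $h$ are independent and uniform, and $u\sim\mathcal N(w_0,\sigma^2I)$. Under $Q_w$, we set $w_0=\psi(w)$ and draw $u\sim\mathcal N(w,\sigma^2I)$ and $h\sim\pi_w$ independently. By the chain rule,
\[
\KL(Q_w\|P)\le\log|\W_0|+\log|\mathcal G|+\frac{R^2}{2\sigma^2},
\]
which is at most the stated cost.

Now let $y\ip{w,x}>3\alpha$ and $\omega\sim Q_w$. The variable $\ip{u-w,x-\phi(x)}$ is centered and has variance at most $\alpha^2/36$. By Chebyshev's inequality, its absolute value is at most $\alpha/2$ with probability at least $8/9$. Fix such a $u$. Then $|\ip{u,x-\phi(x)}|\le2B+\alpha/2$, so the nearest multiple of $\alpha$ lies in $\Gamma$ and rounding costs at most $\alpha/2$. Hence $|r+\ip{w,x-\phi(x)}|\le\alpha$, and
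\[
y\big(\ip{w,\phi(x)}-r\big)\ge y\ip{w,x}-\alpha>2\alpha .
\]
So $p_w(\phi(x),r)=y$. Since $h$ is independent of $u$, \eqref{eq:pi} bounds the total error probability by $1/9+1/8<1/4$.
\end{proof}

Next we choose the Euclidean structure. For a finite set $Z$ that spans $\R^d$, let $\|\cdot\|_Z$ be the norm with unit ball $\mathrm{conv}(Z\cup-Z)$.

\begin{lem}\label{lem:skeleton}
Suppose that $\X$ spans $\R^d$, and let $N\ge1$ be an integer. There are a spanning set $Z\subseteq\X$ with $|Z|\le d+Nd\log_2(2d)$ and an invertible matrix $J$ such that $\E\|Jg\|_Z\le1$ and
\[
\gw(J^{-1}S)\lesssim d\log(2d)
\qquad\text{for every nonempty } S\subseteq\X \text{ with } |S|\le N .
\]
\end{lem}

The set $S$ need not lie in $Z$, or in any fixed multiple of its convex hull.

\begin{proof}
For a finite spanning set $Z\subseteq\X$, define a norm on $d\times d$ matrices and a potential by
\[
\ell_Z(A)=\big(\E\|Ag\|_Z^2\big)^{1/2},
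\qquad
V(Z)=\max\{|\det A|:\ell_Z(A)\le1\}.
\]
Let $Z_0$ consist of $d$ points of $\X$ whose determinant, in absolute value, is at least half of the supremum over $\X^d$. By Cramer's rule, each $x\in\X$ has coefficients in $[-2,2]$ in this basis, so $\|x\|_{Z_0}\le2d$. Thus $\|\cdot\|_{Z_0}\le2d\|\cdot\|_Z$ for every $Z\subseteq\X$ as above, and $V(Z)\le(2d)^dV(Z_0)$.

Start from $Z=Z_0$. As long as some $S\subseteq\X$ with $|S|\le N$ satisfies $V(Z\cup S)>2V(Z)$, add it to $Z$. This happens at most $d\log_2(2d)$ times. Let $Z$ be the final set and let $J$ attain $V(Z)$. Then $\E\|Jg\|_Z\le1$. Replacing $\X$ by $J^{-1}\X$ divides every potential by $|\det J|$. We may therefore assume that $J=I$ and $V(Z)=1$.

Fix $S$ as in the statement and let $Z'=Z\cup S$. Then $V(Z')\le2$ and $\ell_{Z'}(I)\le1$. Let $h(u)=\max_{x\in S}\ip{x,u}$. Its gradient $f(u)$ exists almost everywhere, belongs to $S$, and satisfies $\ip{f(u),u}=h(u)$. The matrix $A=\E[f(g)g^\top]$ has three properties.
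\begin{itemize}
\item $\tr A=\E h(g)=\gw(S)$.
\item $A$ is symmetric and positive semidefinite. Indeed, the smooth convex function $u\mapsto\E h(u+g)$ has gradient $\E f(u+g)$. Differentiating the Gaussian density shows that its Hessian at $0$ is $A$.
\item $\ell_{Z'}(A)\le\kappa$, where $\kappa=C\log(2d)$. This is Lemma~\ref{lem:pisier}, since $\|f\|_{Z'}\le1$.
\end{itemize}
By the triangle inequality, $\ell_{Z'}(I+A/(\kappa d))\le1+1/d$. Therefore
\[
1+\frac{\tr A}{\kappa d}
\le\det\Big(I+\frac{A}{\kappa d}\Big)
\le\Big(1+\frac1d\Big)^dV(Z')\le2e ,
\]
and $\gw(S)\le5\kappa d$.
\end{proof}

The last lemma cuts $\W$ into pieces. We accept a slightly larger radius in order to have only one logarithm of $|Z|$ in the entropy.

\begin{lem}\label{lem:count}
Let $Z\subseteq\X$ be finite and nonempty. Put $M=\lceil3|Z|B/\alpha\rceil^{2v}$ and $k=\lceil\log_2\log_2(M+1)\rceil$. There is a set $\W_1\subseteq\W$ with $|\W_1|\le M$ such that each $w\in\W$ has some $w_1\in\W_1$ with $\max_{z\in Z}|\ip{w-w_1,z}|\le18\alpha k$.
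\end{lem}

\begin{proof}
Let $\Gamma=3\alpha\mathbb Z\cap[-B,B]$, so that $|\Gamma|\le2B/\alpha$. For a nonempty $F\subseteq\W$, let $\Phi(F)$ count the pairs $(S,(r_z)_{z\in S})$ with $S\subseteq Z$ and $r_z\in\Gamma$ such that $F$ $2\alpha$-shatters $S$ with these witnesses. The empty pair is counted. Since $|S|\le v$,
\[
1\le\Phi(F)\le(1+|Z||\Gamma|)^v\le\sqrt M .
\]
For $z\in Z$ and $r\in\Gamma$, let $F_\pm=\{w\in F:\pm(\ip{w,z}-r)>2\alpha\}$. If both sets are nonempty, then
\begin{equation}\label{eq:super}
\Phi(F)\ge\Phi(F_+)+\Phi(F_-).
\end{equation}
To prove this, note that a pair counted for either part is counted for $F$. A witness at $z$ must be above $r$ for $F_+$ and below $r$ for $F_-$. So a pair counted for both parts does not contain $z$. Adding $z$ to it, with witness $r$, gives a pair counted for $F$ and for neither part. This map is injective, which proves \eqref{eq:super}.

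Call $F$ \emph{separated} if any two of its members differ by more than $18\alpha k$ at some point of $Z$. We show by induction that $\Phi(F)\ge\sqrt{|F|}$ for every separated $F$ with $1\le|F|\le M+1$. This rules out $|F|=M+1$, so a maximal separated set can serve as $\W_1$.

The case $|F|=1$ is clear. Otherwise choose $z$ at which two members differ by more than $18\alpha k$, and let $\mu$ be a median of the values $\ip{w,z}$ over $F$. Some value is more than $9\alpha k$ away from $\mu$. We treat the case where it lies above $\mu$; the other case is symmetric.

Let $r_0$ be the least multiple of $3\alpha$ with $r_0\ge\mu$. Let $q_j$ be the fraction of $F$ with $\ip{w,z}>r_0+6\alpha j$. Then $q_0\le1/2$ and $q_k\ge1/(M+1)$. If $q_{j+1}<q_j^2$ for all $j<k$, we would have $q_k<2^{-2^k}\le1/(M+1)$. So $q_{j+1}\ge q_j^2>0$ for some $j<k$.

Split $F$ at $r=r_0+6\alpha j+3\alpha$. Then $|F_-|\ge(1-q_j)|F|$ and $|F_+|\ge q_j^2|F|$. Both parts are nonempty, so both are proper subsets of $F$ and $r\in\Gamma$. By \eqref{eq:super} and the induction hypothesis,
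\[
\Phi(F)\ge\big(\sqrt{1-q_j}+q_j\big)\sqrt{|F|}\ge\sqrt{|F|}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\emph{The bound in terms of $d$.} The case $\X=\{0\}$ is trivial. Otherwise project $\W$ onto the span of $\X$, which changes no inner product. Since the claimed bound increases with $d$ and $v$, we may assume that $\X$ spans $\R^d$ and that $v\le d$. Put
\[
\lambda=\log(2d),\qquad \nu=\log(2B/\alpha),\qquad
b=(d/v)^{2/3}\lambda^{4/3},\qquad a=vb .
\]
We must construct a cover of cost $O(a+v\nu)$.

Apply Lemma~\ref{lem:skeleton} with $N=\lceil e^b\rceil$ to get $Z$ and $J$. Since $b\gtrsim\lambda$, we have $\log|Z|\lesssim b$. Lemma~\ref{lem:sudakov}, applied to $J^{-1}\X$, gives a set $\X_0$ as in Lemma~\ref{lem:assemble} with
\[
\log|\X_0|\le b,\qquad \rho\lesssim d\lambda/\sqrt b .
\]

Now apply Lemma~\ref{lem:count} to $Z$. It partitions $\W$ into at most $M$ pieces, where
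\[
\log M\lesssim a+v\nu,\qquad k\lesssim\lambda+\log(1+\nu).
\]
Let $F$ be a piece with center $w_1$. Each $w\in F$ satisfies $|\ip{w-w_1,z}|\le18\alpha k$ on $Z$, and so $\ip{w-w_1,u}\le18\alpha k\|u\|_Z$ for all $u\in\R^d$. Therefore
\[
\gw(J^\top F)=\E\sup_{w\in F}\ip{w-w_1,Jg}\le18\alpha k\,\E\|Jg\|_Z\le18\alpha k .
\]
Apply Lemma~\ref{lem:sudakov} to each $J^\top F$ with parameter $a$, and take the union of the nets. This gives $\W_0$ with
\[
\log|\W_0|\le\log M+a,\qquad R\lesssim\alpha k/\sqrt a .
\]

The first two terms in Lemma~\ref{lem:assemble} are now $O(a+v\nu)$. Since $a^2b=d^2\lambda^4$, the third is
\[
\frac{18R^2\rho^2}{\alpha^2}\lesssim\frac{k^2d^2\lambda^2}{ab}=\frac{k^2}{\lambda^2}\,a .
\]
If $\nu\le d^2$, then $k\lesssim\lambda$ and this is $O(a)$. If $\nu>d^2$, then $k\lesssim\log(2\nu)$ and $a/\lambda^2\lesssim vd^{2/3}\le v\nu^{1/3}$, so it is $O(v\nu)$.

\emph{The bound in terms of widths.} Let $\Delta_0=\gw(\X)\gw(\W)/\alpha$, $b=\max\{1,(\Delta_0/v)^{2/3}\}$ and $a=vb$. Take $J=I$. Lemma~\ref{lem:sudakov} gives nets of $\X$ and $\W$ with at most $e^b$ and $e^a$ points, at radii $C\gw(\X)/\sqrt b$ and $C\gw(\W)/\sqrt a$. If a radius is zero, replace it by a sufficiently small positive number. By Lemma~\ref{lem:assemble}, the cost is
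\[
O\Big(vb+v\nu+\frac{\Delta_0^2}{vb^2}\Big)=O\big(v\nu+v^{1/3}\Delta_0^{2/3}\big). \qedhere
\]
\end{proof}

\section{Lower Bounds}

\begin{thm}\label{thm:lower}
There is a constant $k_0$ such that the following hold for every integer $v\ge k_0$ and every $0<\gamma\le1/8$.
\begin{enumerate}
\item[(a)] For every $d\ge v$, there are a norm on $\R^d$ and a domain in its unit ball with $\vc(\HH_{\gamma/2})\le v$ and $\lit(\HH_\gamma)\gtrsim v\log(1/\gamma)+\sqrt{vd}$.
\item[(b)] For every $\Delta\ge v\log^{3/2}v$, there are a finite-dimensional norm and a domain in its unit ball with $\vc(\HH_{\gamma/2})\le v$, $\gw(\X)\gw(\W)/\gamma\le\Delta$ and $\lit(\HH_\gamma)\gtrsim v^{1/3}\Delta^{2/3}$.
\end{enumerate}
\end{thm}

A mistake tree of depth $L\le T$ forces regret $\Omega(\sqrt{TL})$ against $\OPT$. One repeats each node with random labels and then follows their majority \citep[Lemma~14]{BPS09}. So Theorem~\ref{thm:lower} also gives lower bounds on regret.

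\paragraph{High-Level Strategy.}
Give each node of a tree of depth $n$ its own coordinate, and represent each leaf by its signed path. The symmetric convex hull of these vectors has bounded VC dimension at a constant margin. A random projection to dimension $O(n^2)$ preserves both this property and the tree. We then take a direct sum of about $v$ copies.

\begin{proof}
For (a) it suffices to give one example for each of the two terms and keep the better one.

\emph{The term $v\log(1/\gamma)$.} Use the $\ell_1$ norm, so that $\W=[-1,1]^d$. Take $\lfloor v/2\rfloor$ disjoint pairs of coordinates. In each pair, include the instances $(1,-s)/2$ with $s\in[-1,1]$. The domain spans at most $v$ dimensions, so $\vc(\HH_{\gamma/2})\le v$.

The weight $(\theta,1)$ takes the value $(\theta-s)/2$. After $n$ bisections of $[-1,1]$, the midpoint of the remaining interval is at distance at least $2^{-n}$ from every query. For $n=\lceil\log_2(1/\gamma)\rceil-2$, its margin exceeds $\gamma$. Treating the pairs one after another gives a mistake tree of depth $\lfloor v/2\rfloor n\gtrsim v\log(1/\gamma)$.

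\emph{One tree.} Consider a complete binary tree of depth $n$, with an orthonormal vector $e_u$ for each internal node $u$. For a leaf $l$, let $p_l=\sum_uy_ue_u$. The sum is over the path to $l$, and $y_u\in\{\pm1\}$ is the branch taken at $u$. Call vectors $(x_u)$ and $(w_l)$ a \emph{model} if
\[
|\ip{w_l,x_u}-\ip{p_l,e_u}|\le\tfrac18\qquad\text{for all } l \text{ and } u .
\]
The vectors $(e_u)$ and $(p_l)$ form a model. There is also a model in dimension $C_1n^2$, for an absolute integer $C_1$. To obtain it, apply Lemma~\ref{lem:jl} with $\delta=1/(8\sqrt n)$, use $\|p_l\|_2=\sqrt n$, and take a union bound over the fewer than $4^n$ pairs.

Fix a model, with instances $\{x_u\}$ and weights $\mathrm{conv}\{\pm w_l\}$. The tree is shattered at margin $3/4$. Suppose that the instances at nodes $u_1,\dots,u_k$ are shattered at margin $3/8$. By convexity, every $y\in\{\pm1\}^k$ satisfies
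\[
\max_l\Big|\sum_{i=1}^ky_i\ip{p_l,e_{u_i}}\Big|>\frac{3k}8-\frac k8=\frac k4 .
\]
The vector $(\ip{p_l,e_{u_i}})_{i\le k}$ has Euclidean norm at most $\sqrt k$. It is either zero, or determined by the deepest $u_i$ on the path to $l$ and the branch taken there. So it takes at most $2k+1$ values. For a uniformly random $y$, Hoeffding's inequality and a union bound give $1\le2(2k+1)e^{-k/32}$. Hence $k\le k_0$ for an absolute integer $k_0$. We enlarge $k_0$ so that $k_0\ge\max\{C_1,48\}$.

\emph{Direct sums.} Put $j=\lfloor v/k_0\rfloor$ copies of a model in orthogonal blocks. Let $\X$ be the union of their instance sets. Let $\W$ be the product of their weight sets, multiplied by $4\gamma/3$. A shattered set is shattered within each block, and the $j$ trees can be played one after another. Therefore
\[
\vc(\HH_{\gamma/2})\le jk_0\le v,\qquad
\lit(\HH_\gamma)\ge jn,\qquad
|\ip{w,x}|\le\tfrac32\gamma\le1 .
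\]
If $\W$ does not span the ambient space, project $\X$ onto its span and add to $\W$ the unit ball of the orthogonal complement. No inner product changes. Now $\|x\|=\max_{w\in\W}\ip{w,x}$ is a norm with dual ball $\W$, and $\X$ lies in its unit ball.

For (a), use the model of dimension $C_1n^2$ with $n=\lfloor\sqrt{d/(C_1j)}\rfloor\ge1$. The blocks fit in $\R^d$, and $jn\gtrsim\sqrt{vd}$.

For (b), use the model $(e_u),(p_l)$ with $n=\lfloor(\Delta/(6j))^{2/3}\rfloor$. The assumptions on $\Delta$ and $k_0$ give $n\ge\log(2j)$. The $p_l$ already span their block, since their averages over the two subtrees below $u$ differ by $2e_u$. The Gaussian maximal inequality gives
\[
\gw(\X)\le\sqrt{2\log(j2^n)}\le2\sqrt n,
\qquad
\gw(\W)\le\tfrac{4\gamma}3\,j\sqrt{2n\log(2^{n+1})}\le\tfrac{8\gamma}3\,jn .
\]
Thus $\gw(\X)\gw(\W)/\gamma\le6jn^{3/2}\le\Delta$, while $jn\gtrsim v^{1/3}\Delta^{2/3}$.
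\end{proof}

\appendix

\section{Differentially Private Learning}

A learner is purely $\varepsilon$-differentially private if replacing one example changes the probability of every set of outputs by a factor of at most $e^\varepsilon$.

\begin{thm}\label{thm:private}
Let $D$ be as in \eqref{eq:D}, let $\varepsilon>0$ and let $0<\xi\le1/2$. There is a purely $\varepsilon$-differentially private learner with the following guarantee. Given $n=O\big(D\log(1/\xi)/(\xi\min\{\xi,\varepsilon\})\big)$ i.i.d.\ examples from any distribution on $\X\times\{\pm1\}$, it outputs a classifier $\hat c$ with
\[
\E\Pr[\hat c(x)\ne y]\le\inf_{w\in\W}\Pr[y\ip{w,x}\le\gamma]+\xi .
\]
\end{thm}

\begin{proof}
Take the cover of Theorem~\ref{thm:cover} with $\alpha=\gamma/4$ and cost $1\le K\lesssim D$. Let $m$ be the least odd integer with $m\ge8\log(4/\xi)$. Put $\tau=\min\{\xi,\varepsilon\}/8$ and $n=\lceil4mK/(\tau\xi)\rceil$.

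Let $\widehat L(\bar\omega)$ be the empirical error rate of $c_{\bar\omega}$. Draw $\bar\omega$ with density proportional to $e^{-\tau n\widehat L}$ with respect to $P^m$, and output $c_{\bar\omega}$. This is the exponential mechanism \citep{MT07}. Replacing one example changes the density by a factor of at most $e^{2\tau}\le e^\varepsilon$.

For any $w\in\W$, Lemma~\ref{lem:gibbs} shows that the mean of $\widehat L$ under this density is at most $\E_{Q_w^m}\widehat L+mK/(\tau n)$. Averaging over the sample and using \eqref{eq:amp} gives
\[
\E\widehat L\le\Pr[y\ip{w,x}\le\gamma]+\frac\xi4+\frac\xi4 .
\]
Now exchange the test example with the $i$th training example, apply the bound on the density ratio, and average over $i$. The expected test error is at most $e^{2\tau}\E\widehat L\le\E\widehat L+\xi/2$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lem}[Gibbs variational principle and exponential weights]\label{lem:gibbs}
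For a distribution $P$ and a bounded measurable $f$,
\[
-\log\E_Pe^{-f}=\min_Q\{\E_Qf+\KL(Q\|P)\},
\]
and the minimum is attained at $dQ\propto e^{-f}dP$. If the losses $\ell_t$ take values in $[0,1]$ and $dP_{t+1}\propto e^{-\eta\ell_t}dP_t$, then for every $Q$,
\[
\sum_{t=1}^T\E_{P_t}\ell_t\le\E_Q\sum_{t=1}^T\ell_t+\frac{\KL(Q\|P_1)}{\eta}+\frac{\eta T}8 .
\]
\end{lem}

\begin{proof}
The quantity $\E_Qf+\KL(Q\|P)+\log\E_Pe^{-f}$ is the relative entropy of $Q$ with respect to the claimed minimizer, so it is nonnegative. For the second part, Hoeffding's lemma gives $\log\E_{P_t}e^{-\eta\ell_t}\le-\eta\E_{P_t}\ell_t+\eta^2/8$. Sum over $t$ and apply the first part to $f=\eta\sum_t\ell_t$.
\end{proof}

\begin{lem}[One-inclusion prediction; \citealp{HLW94,AHHM21}]\label{lem:oig}
Consider a partial concept class of VC dimension at most $v$ on a finite set $U$. There is a deterministic map from labeled samples to $\{\pm1\}^U$ with the following property. For every concept $p$ and every distribution on the points where $p$ is defined, its output on $n$ i.i.d.\ points labeled by $p$ has expected error at most $v/(n+1)$.
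\end{lem}

\begin{lem}[{$K$-convexity; \citealp[Theorem~2.5]{P89}, with John's theorem}]\label{lem:pisier}
Let $\|\cdot\|$ be a norm on $\R^d$, and let $f:\R^d\to\R^d$ be bounded and measurable. The matrix $A=\E[f(g)g^\top]$ satisfies
\[
\big(\E\|Ag\|^2\big)^{1/2}\le C\log(2d)\,\big(\E\|f(g)\|^2\big)^{1/2}.
\]
\end{lem}

\begin{lem}\label{lem:sudakov}
Let $S\subseteq\R^d$ be nonempty and let $b>0$. Suppose that every nonempty subset of $S$ with at most $\lceil e^b\rceil$ points has Gaussian width at most $h$. Then $S$ contains a Euclidean $(Ch/\sqrt b)$-net with at most $e^b$ points.
\end{lem}

\begin{proof}
By Sudakov's inequality \citep[Section~7.4]{V18}, a set of $N$ points at pairwise distance at least $r$ has Gaussian width at least $cr\sqrt{\log N}$. For $C=1/c$, the set $S$ therefore has no $\lceil e^b\rceil$ points at pairwise distance greater than $Ch/\sqrt b$. A maximal set with this separation is the required net.
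\end{proof}

\begin{lem}[Johnson--Lindenstrauss]\label{lem:jl}
Let $\Pi$ be a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries. For fixed vectors $p,q$ and $0<\delta<1$,
\[
\Pr\big[\,|\ip{\Pi p,\Pi q}-\ip{p,q}|>\delta\|p\|_2\|q\|_2\,\big]\le4e^{-cm\delta^2}.
\]
\end{lem}

\begin{proof}
Normalize $p$ and $q$, apply the chi-squared tail bound \citep[Section~3.1]{V18} to $\|\Pi(p\pm q)\|_2^2$, and use polarization.
\end{proof}

\end{document}
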